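# Order-Blind Features and the Validity of Kernel Granger F-Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for nonlinear Granger causality extract features from the lagged data and then apply an F-test as if these features had been fixed beforehand, although the lagged data contain the responses. We ask how many features, chosen by which rules, this test can tolerate. We study nonlinear autoregressions with Gaussian innovations, under a boundedness condition. When the lag windows do not overlap, which is automatic at lag one, a single property suffices: the rule must ignore the time order of the windows. For every such rule, linear and quadratic forms in the innovations satisfy the fixed-design moment bounds. The F-test then has its fixed-design size and local power whenever the number of tested features diverges and is negligible relative to the residual degrees of freedom. No condition is placed on the kernel, its eigenvalues, the leverages, or the stability of the learned features. Neither restriction on the number of features can be dropped. Once the windows overlap, there are non-random kernels for which the test finds causality between independent white noises with probability tending to one.

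## 1 Introduction

A time series Granger causes another when its past helps to predict the other, given the past of the rest of the system (Granger, 1969). The usual test compares a restricted and an unrestricted regression through an F-statistic. Nonlinear versions replace the lagged values by features. Kernel Granger causality (KGC; Marinazzo et al., 2008) uses eigenvectors of a Gram matrix, and large-scale nonlinear Granger causality (lsNGC; Wismüller et al., 2021) uses radial basis functions centred by $k$-means. Murphy and Benavoli (2026) identify both as forms of kernel principal component regression (KPCR), and propose an F-test on the retained components.

The F distribution is derived for regressors that are independent of the noise. Here that premise fails, because each response reappears in the next row of the design. Every eigenvector and every cluster centre is therefore a function of the noise that it is used to project. When many components are kept, the features need not converge to anything, so they cannot be replaced by a deterministic limit. This paper asks: **how many learned components can the test use, and how freely may they be learned?**

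For independent observations, tests of many restrictions are well understood (Hong and White, 1995; Anatolyev, 2012). For time series, Gupta and Seo (2023) treat a growing, prespecified set of $p$ regressors. Their errors are more general than ours. However, they need the sample second-moment matrix to converge faster than $p^{-1/2}$, and their autoregressive example assumes $p^3=o(n)$. Mikusheva and Sølvsten (2024) show that the difficulty is real, since feedback can make least squares with many regressors inconsistent.

Closest in spirit are Neumann and Kreiss (1998), who couple local polynomial estimators in autoregression and regression, and Grama and Neumann (2006), who prove local Le Cam equivalence of the two models for smooth scalar dynamics. Atchadé and Cattaneo (2011) study quadratic forms of Markov chains with non-random weights, and Tian et al. (2026) develop inference for a particular RKHS Granger statistic. None of these results covers an arbitrary matrix learned from the same trajectory.

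The first contribution is a conditional theorem for all such matrices that ignore the time order of the rows (Section 2.2). Given the unordered set of disjoint lag windows, the innovations satisfy Gaussian-type moment bounds and a central limit theorem for quadratic forms.

The second contribution is the resulting calibration of the F-test (Section 2.3). The number of tested components may grow at any rate $o(n)$, and the restricted model may use a number of components proportional to $n$. We also determine the effect of imperfect nesting and correct for it.

The third contribution is a set of counterexamples (Section 3). They show that the conditions on overlap and on the number of components cannot be dropped.

The proof uses the splitting of Markov chains (Athreya and Ney, 1978; Nummelin, 1978) in the retrospective form of Mykland et al. (1995). It also uses the rearrangement of path segments found in Diaconis and Freedman (1980), and Lindeberg's replacement method (see Chatterjee, 2006). To our knowledge, their use to condition on the entire unordered design is new. All proofs are in the supplementary material.

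### 1.1 Nonlinear Autoregression

Fix the number of series $n_t$ and the lag order $m$. The observations $\xi_j\in\mathbb R^{n_t}$ satisfy

$$
\xi_j=f(\xi_{j-m},\dots,\xi_{j-1})+\Sigma^{1/2}\zeta_j,\qquad j>m. \tag{1}
$$

The $\zeta_j$ are independent $N(0,I)$ vectors, independent of the initial values. The matrix $\Sigma$ is positive definite and need not be diagonal.

For a target series $b$ and a stride $s\in\{1,\dots,m\}$, the windows and responses are

$$
Z_t=(\xi_{(t-1)s+1},\dots,\xi_{(t-1)s+m}),\qquad
y_t=\xi_{b,(t-1)s+m+1}=f_b(Z_t)+\sigma\epsilon_t,
$$

where $t=1,\dots,n$ and $\sigma^2=\Sigma_{bb}$. The windows are *disjoint* if $s=m$. The usual design has $s=1$, so its windows are disjoint exactly when $m=1$. This is the lag order of most benchmarks in Murphy and Benavoli (2026).

We retain the windows that fall in a fixed Borel set $D$, which may be the whole space, and write $N$ for their number.

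### 1.2 The F-Test

Let $P$ and $P'$ be the orthogonal projections on $\mathbb R^N$ that give the restricted and unrestricted fits. An intercept, if used, belongs to both ranges. Write $p_r<p_u<N$ for their ranks and put $q=p_u-p_r$. The statistic is

$$
F=\frac{\mathbf y^\top(P'-P)\mathbf y/q}{\mathbf y^\top(I-P')\mathbf y/(N-p_u)}. \tag{2}
$$

The test rejects above the $1-\alpha$ quantile of $F_{q,N-p_u}$, where $0<\alpha<1/2$. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $|\cdot|$ for the Euclidean norm.

## 2 Order-blind methods for nonlinear Granger causality

### 2.1 A Common Property of KGC, lsNGC and KPCR

Let $\mathcal U$ be the $\sigma$-field generated by the **unordered** set $\{Z_1,\dots,Z_n\}$ and by a random seed independent of the series. Sort the retained windows lexicographically as $z_1,\dots,z_N$. We index $\mathbf y$, $\boldsymbol\epsilon$ and all matrices in this order, which leaves (2) unchanged.

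A vector or matrix is called **order-blind** if it is $\mathcal U$-measurable. It may depend on the exact values of all the windows, and it need not depend on them continuously.

**Proposition 1.** *The restricted and unrestricted projections of KGC, lsNGC and KPCR, with or without the Nyström approximation, are order-blind. Here any random initialisation is assumed to treat the rows symmetrically. The conclusion persists if the kernel, lengthscale, eigenvalue threshold or number of centres is chosen from the unordered windows.*

### 2.2 Linear and Quadratic Forms

**Assumption 1.** The dynamics can be written as

$$
f(x^1,\dots,x^m)=G(\chi(x^1),\dots,\chi(x^m)),
$$

where $\chi:\mathbb R^{n_t}\to\mathbb R^d$ is measurable and $G$ has bounded continuous derivatives of orders $1,\dots,dm+1$. The map $\beta(z)=(\chi(z^1),\dots,\chi(z^m))$ is bounded on $D$. Finally, $\Pr(N\ge c_0n)\to1$ for some $c_0>0$.

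There are two main examples.

- **Bounded dynamics.** For $m=1$, every bounded measurable $f$ qualifies, with $\chi=f$ and $G$ the identity. For general $m$, so does any sum of bounded measurable functions of the individual lags. No window need be discarded, and neither smoothness nor stationarity is required.
- **Smooth unbounded dynamics.** A stationary process whose $f$ has bounded derivatives qualifies, with $\chi$ the identity and $D$ an arbitrarily large ball. This includes stable linear vector autoregressions. The condition on $N$ follows from the ergodic theorem, because the chain of disjoint windows has a positive transition density.

Write $\|X\|_r=\mathbb E[|X|^r\mid\mathcal U]^{1/r}$. For a nonzero symmetric matrix $A$, set

$$
\kappa(A)=\frac{\|A\|_{\rm op}}{\|A\|_{\rm F}},\qquad
\tau(A)=\frac{\sum_i|A_{ii}|}{\sqrt n\,\|A\|_{\rm F}}.
$$

**Theorem 1.** *Suppose that the windows are disjoint and Assumption 1 holds.*

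*(i) For each $r\ge2$ there are $\mathcal U$-measurable variables $\Gamma_n=O_P(1)$ such that, on $\{N\ge c_0n\}$, every order-blind vector $u$ and symmetric matrix $A$ satisfy*

$$
\|u^\top\boldsymbol\epsilon\|_r\le\Gamma_n|u|,\qquad
\|\boldsymbol\epsilon^\top A\boldsymbol\epsilon-\operatorname{tr}A\|_r\le\Gamma_n\|A\|_{\rm F}.
$$

*(ii) If $A=A_n$ is symmetric and order-blind, and $\kappa(A)+\tau(A)\to0$ in probability, then the conditional law of*

$$
\frac{\boldsymbol\epsilon^\top A\boldsymbol\epsilon-\operatorname{tr}A}{\sqrt2\,\|A\|_{\rm F}}
$$

*given $\mathcal U$ converges weakly, in probability, to $N(0,1)$.*

The unordered set reveals the values of almost all responses, but it does not reveal which response belongs to which window. We show that, even given much more information than $\mathcal U$, the successor of each window is a weighted draw from a pool of order $n$ candidates. Its innovation therefore remains nearly Gaussian.

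**Remark 1.** Part (i) has no rank restriction and no logarithmic factor. Applied to the rows of an order-blind smoother $S$, such as kernel ridge regression, it gives $\mathbb E[|S\boldsymbol\epsilon|^2\mid\mathcal U]\le\Gamma_n^2\|S\|_{\rm F}^2$. This is the fixed-design variance, up to one factor common to all smoothers.

### 2.3 Calibration of the F-Test

Truncated eigenspaces of two different Gram matrices need not be nested. We measure the failure by

$$
\Delta=\operatorname{tr}\{P(I-P')\}\ge0,
$$

which vanishes exactly when the range of $P$ lies in that of $P'$. Put $\mathbf f=(f_b(z_i)/\sigma)_{i\le N}$ and $\lambda=\mathbf f^\top(P'-P)\mathbf f$.

**Theorem 2.** *Suppose that the windows are disjoint, Assumption 1 holds, and $P,P'$ are order-blind. Assume that, in probability,*

$$
q\to\infty,\qquad \frac{\operatorname{rank}(P'-P)}{N-p_u}\to0, \tag{3}
$$

*and that $|(I-P)\mathbf f|^2+|(I-P')\mathbf f|^2=O_P(\sqrt q)$. Then*

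$$
\frac{q(F-1)-\lambda}{\sqrt{2(q+2\Delta)}}\xrightarrow{d}N(0,1). \tag{4}
$$

*If also $\lambda/\sqrt{2q}\to\lambda_0$ and $\Delta/q\to\Delta_0$ in probability, for constants $\lambda_0$ and $\Delta_0$, the rejection probability of the F-test tends to*

$$
1-\Phi\!\left(\frac{z_\alpha-\lambda_0}{\sqrt{1+2\Delta_0}}\right). \tag{5}
$$

For nested models, (3) reads $1\ll q\ll N-p_u$. If the restricted model is adequate, so that $\lambda_0=0$, the limiting size is $\alpha$. For non-nested models with $\lambda_0=0$, it exceeds $\alpha$ exactly when $\Delta_0>0$.

**Remark 2.** Control of the approximation error is needed even for a fixed design. Suppose that the models are nested and $f_b$ lies in the RKHS $\mathcal H$ of the restricted kernel. Suppose also that $P$ retains all eigenvectors of its Gram matrix $K$ with eigenvalue above $\lambda_{\rm cut}$. Writing $\sigma\mathbf f=Ku$ with $u^\top Ku\le\|f_b\|_{\mathcal H}^2$ gives $\sigma^2|(I-P)\mathbf f|^2\le\lambda_{\rm cut}\|f_b\|_{\mathcal H}^2$. Hence $\lambda_{\rm cut}\|f_b\|_{\mathcal H}^2=o_P(\sqrt q)$ gives both the approximation condition and $\lambda_0=0$.

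Theorem 2 yields the following test for any lag order.

1. Divide the rows of the usual lagged design into $m$ classes according to their index modulo $m$, and retain the windows in $D$.
2. In each class, construct $P$ and $P'$ by any order-blind rule that uses only that class.
3. In each class, compute the p-value $1-\Phi\big(q(F-1)/\sqrt{2(q+2\Delta)}\big)$.
4. Reject if the smallest p-value is below $\alpha/m$.

If each class satisfies the conditions for (4) with $\lambda=o_P(\sqrt q)$, the limiting size is at most $\alpha$. For $m=1$ there is no splitting and the limiting size equals $\alpha$.

## 3 Limits of order-blindness

**Theorem 3.** *In each case below there is a system (1) of two independent series, in which the target is white noise and Assumption 1 holds with no window discarded. The restricted model $P=0$ is correct, and $P'$ is order-blind.*

*(a) **Overlap.** Let $1\le s<m$, and let $q_n\to\infty$ with $q_n=o(n)$. There are non-random finite-rank kernels whose Gram projections $P'$ have rank $q_n(1+o_P(1))$ and for which the rejection probability tends to one. Both series may be white noise.*

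*(b) **Bounded rank.** For $m=1$ there is a rule with $q=1$ whose limiting size exceeds $\alpha$.*

*(c) **Proportional rank.** For $m=1$ there is a rule with $q/n\to1/2$ whose limiting size exceeds $\alpha$.*

Thus, for nested and correctly specified models in the range (3), the F-test is asymptotically valid for all order-blind rules **if and only if the windows are disjoint**. With overlap, consecutive windows share an observation. A kernel can use that observation to link a window to the row containing its response.

## 4 Conclusions

Kernel Granger methods compute their features from the unordered set of lag windows. For disjoint windows, this property alone justifies treating the features as fixed, throughout the range $1\ll q\ll N-p_u$ for nested models. Imperfect nesting can be corrected by one observable trace.

The results are asymptotic. They assume Gaussian innovations of constant covariance and fixed $n_t$ and $m$, and for unbounded dynamics they require trimming to a set $D$. Lengthscales fitted by marginal likelihood and the correlation filter of KGC use the pairing of windows with responses, so they are not covered. The kernels in Theorem 3(a) are designed to exploit overlap. Whether the squared-exponential kernel is valid throughout (3) on overlapping windows remains open.

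## Supplementary Material

### Proof of Proposition 1

Permuting the rows conjugates a Gram matrix, its centred version and its spectral projections by the same permutation matrix. For given centres or inducing points, it permutes the rows of the feature matrix. A symmetric random initialisation has the same law when applied to the sorted rows with an independent seed. Each construction can therefore be run on the sorted windows, with any $\mathcal U$-measurable tuning, and its output is $\mathcal U$-measurable. ∎

### Proof of Theorem 1

**Conventions.** Conditional bounds are stated on the $\mathcal U$-measurable event $\{N\ge c_0n\}$. We write $C$ for constants and $\Gamma$ for $\mathcal U$-measurable $O_P(1)$ variables. Both may change from line to line and depend on the model and on fixed moment orders. They never depend on the label $i$, on $u$ or on $A$. Dependence on the parameter $\theta$ introduced below is always shown by a subscript.

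We use Burkholder's (1973) inequality, combined with Minkowski's, both unconditionally and given $\mathcal U$. For martingale differences $X_i$ and $r\ge2$, it states that

$$
\Big\|\sum_iX_i\Big\|_{L^r}\le C_r\Big(\sum_i\|X_i\|_{L^r}^2\Big)^{1/2}. \tag{6}
$$

The disjoint windows $Z_1,\dots,Z_{n+1}$ form a Markov chain and are almost surely distinct. For $\beta=(\beta^1,\dots,\beta^m)$ and a window $v=(v^1,\dots,v^m)$, let $T(\beta,v)$ have blocks

$$
T^j=\Sigma^{-1/2}\big\{v^j-G(\beta^j,\dots,\beta^m,\chi(v^1),\dots,\chi(v^{j-1}))\big\},\qquad j=1,\dots,m.
$$

Then $p_\beta(v)=Ce^{-|T(\beta,v)|^2/2}$ is a probability density, with $C$ independent of $\beta$, and $T(\beta,\cdot)$ is standard normal under it. The transition density from $z$ is $p_{\beta(z)}$. Moreover $\epsilon_t=\epsilon(\beta(Z_t),Z_{t+1})$, where $\epsilon(\beta,v)=\sigma^{-1}(\Sigma^{1/2}T^1)_b$. Let $\gamma_j$ denote the $j$th standard normal moment.

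**Lemma 1.** *There are a density $\nu$ and a constant $c>0$ such that $w(\beta,v):=p_\beta(v)/\nu(v)\ge c$ for $\beta\in\beta(D)$. Fix $J$, and put $h_0=w-1$ and $h_j=(\epsilon^j-\gamma_j)w$ for $1\le j\le J$. For $\beta\in\beta(D)$ there are expansions*

$$
h_j(\beta,v)=\sum_{l\ge1}\phi_l(\beta)\psi_{jl}(v),
$$

*in which*

$$
|\phi_l|\le1,\qquad \int\psi_{jl}\,d\nu=0,\qquad |\psi_{jl}|\le\omega_lM,\qquad \sum_l\omega_l\le1 .
$$

*The function $M(v)$ also dominates $w$ and $|\epsilon^j-\gamma_j|$. All its moments are finite under $\nu$, and are bounded under $p_\beta$ uniformly over $\beta\in\beta(D)$.*

*Proof.* Take an open cube centred at $0$ that contains the closure of $\beta(D)$, and write $T_0(v)=|T(0,v)|$. The $\beta$-derivatives of $T$ of orders $1,\dots,dm+1$ are bounded. In particular, $|T(\beta,v)-T(0,v)|\le R$ on the cube for some constant $R$. Hence

$$
e^{-RT_0-R^2/2}\le p_\beta/p_0\le e^{RT_0}.
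$$

Choosing $\nu\propto p_0e^{-RT_0}$ gives $w\ge c$.

Each $h_j(\beta,\cdot)$ has $\nu$-mean zero. On the cube, $h_j$ and its $\beta$-derivatives up to order $dm+1$ are bounded by $Ce^{CT_0}$. Multiply $h_j$ by a smooth cutoff that is compactly supported in the cube and equals one on $\beta(D)$. Expand the product in a real Fourier series in $\beta$.

The coefficients have $\nu$-mean zero by Fubini's theorem. Integration by parts bounds those at frequency $k\in\mathbb Z^{dm}$ by $C(1+|k|)^{-dm-1}e^{CT_0}$, which is summable in $k$. Take $M=Ce^{CT_0}$ with $C$ large. The moment claims follow because $T_0$ is the norm of a standard Gaussian vector under $p_0$. ∎

**Regeneration.** Fix $\theta\in(0,1/2]$. Given the series and the seed, draw independent Bernoulli variables $B_1,\dots,B_n$ with means

$$
\pi_t=\frac{\theta c\,\mathbf 1_D(Z_t)}{w(\beta(Z_t),Z_{t+1})}\le\theta.
$$

Given $Z_1,\dots,Z_t$ and $B_1,\dots,B_{t-1}$, we then have

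$$
\Pr(B_t=1,\ Z_{t+1}\in dv\mid\text{past})=\theta c\,\mathbf 1_D(Z_t)\,\nu(v)\,dv. \tag{7}
$$

Let $\Pi=\{Z_{t+1}:B_t=1\}$. For a sorted label $i$, write $z_i^+$ for the successor in time of $z_i$, write $B_i,\pi_i$ for the variables attached to that transition, and put $\beta_i=\beta(z_i)$.

Fix $i\le N$. Cut the sequence $Z_1,\dots,Z_{n+1}$ after $z_i$, and after every $z_j$ with $j\ne i$ and $B_j=1$. Let $\mathcal G_i$ be generated by $\mathcal U$ and the resulting segments, with the first and last segments marked. The order within each segment is known, but the order of the middle segments is not.

**Lemma 2.** *There is a $\mathcal G_i$-measurable set $S_i\ni z_i^+$, obtained by deleting at most one point from $\Pi\cup\{z_i^+\}$, such that*

$$
\Pr(z_i^+=v\mid\mathcal G_i)=\frac{w(\beta_i,v)}{\sum_{v'\in S_i}w(\beta_i,v')},\qquad v\in S_i.
$$

*Proof.* Condition on $Z_1$, and consider the joint density of $Z_2,\dots,Z_{n+1}$ and the cut positions, with $B_i$ summed out. It is a product over transitions $z\to v$:

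- a transition within a segment contributes $p_{\beta(z)}(v)-\theta c\,\mathbf 1_D(z)\nu(v)$;
- a cut after $z_j$, $j\ne i$, contributes $\theta c\,\nu(v)$;
- the cut after $z_i$ contributes $w(\beta_i,v)\nu(v)$.

The initial point of every segment other than the first thus contributes one factor $\nu$. The density is therefore $w(\beta_i,z_i^+)$ times a factor that does not depend on the order of the middle segments.

Rearranging these segments permutes coordinates while fixing $Z_1$ and $Z_{n+1}$. It preserves the reference measure, the unordered design and the labels. Given $\mathcal G_i$, each order consequently has probability proportional to $w(\beta_i,z_i^+)$.

Let $H$ be the segment ending at $z_i$. It is not the last segment. If $H$ is a middle segment, each other middle segment and the last segment follow $H$ in equally many orders. If $H$ is the first segment, each middle segment follows it in equally many orders; when there is no middle segment, the last one follows it. Let $S_i$ consist of the initial points of these possible followers. The initial points of all non-first segments form $\Pi\cup\{z_i^+\}$, and at most one has been excluded. ∎

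Put $N_\theta=\theta cN$ and $Y_{jl}=\sum_{v\in\Pi}\psi_{jl}(v)$.

**Lemma 3.** *For each fixed $r\ge2$, all $i\le N$ and $1\le j\le J$,*

$$
\big\|\mathbb E[\epsilon_i^j\mid\mathcal G_i]-\gamma_j\big\|_r\le\Gamma_\theta n^{-1/2}. \tag{8}
$$

*Furthermore,*

$$
\mathbb E[\epsilon_i\mid\mathcal G_i]=\frac1{N_\theta}\sum_l\phi_l(\beta_i)Y_{1l}+\varrho_i, \tag{9}
$$

*where $\|\varrho_i\|_2\le\Gamma_\theta n^{-7/8}$ and $\sum_l\|Y_{1l}\|_2\le\Gamma_\theta\sqrt n$.*

*Proof.* By (7), both $Y_{jl}=\sum_tB_t\psi_{jl}(Z_{t+1})$ and $|\Pi|-N_\theta$ are sums of martingale differences in time order. By (6), their unconditional $L^r$ norms are at most $C\omega_l\sqrt n$ and $C\sqrt n$. Hence $\mathbb E\sum_l\|Y_{1l}\|_2\le C\sqrt n$, which proves the last assertion.

Let $M_*=\max_iM(z_i^+)$. Bounding the maximum of the $\max(r,8)$th powers by their sum shows that its unconditional $L^r$ norm is at most $Cn^{1/8}$. Every moment of

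$$
\Xi=1+n^{-1/2}\Big(\big||\Pi|-N_\theta\big|+\sum_{j=0}^J\sum_l|Y_{jl}|\Big)+n^{-1/8}M_*
$$

is therefore bounded in $n$.

By Lemma 2, $E_{ij}:=\mathbb E[\epsilon_i^j\mid\mathcal G_i]-\gamma_j$ equals $\mathrm{num}/\mathrm{den}$, where

$$
\mathrm{num}=\sum_{v\in S_i}h_j(\beta_i,v),\qquad \mathrm{den}=\sum_{v\in S_i}w(\beta_i,v).
$$

The sets $S_i$ and $\Pi$ differ in at most two points, each the successor of a retained window. Lemma 1 gives

$$
\Big|\mathrm{num}-\sum_l\phi_l(\beta_i)Y_{jl}\Big|\le2M_*,\qquad
|\mathrm{num}|\le3\Xi\sqrt n,\qquad
|\mathrm{den}-N_\theta|\le3\Xi\sqrt n .
$$

If $\mathrm{den}\ge N_\theta/2$, then $|E_{ij}|\le C_\theta\Xi n^{-1/2}$. Otherwise $n\le C_\theta\Xi^2$. Since $E_{ij}$ is a weighted average of values of $\epsilon^j-\gamma_j$, we then have $|E_{ij}|\le M_*\le C_\theta\Xi^3n^{-7/8}$. In both cases $|E_{ij}|\le C_\theta\Xi^3n^{-1/2}$, which proves (8).

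Finally, $N_\theta E_{i1}=\mathrm{num}-E_{i1}(\mathrm{den}-N_\theta)$. It follows that

$$
|\varrho_i|\le C_\theta(M_*+\Xi^4)/n\le C_\theta\Xi^4n^{-7/8}. \qquad ∎
$$

Applying (8) with $\theta=1/2$ and an even $j\ge r$ gives

$$
\max_i\|\epsilon_i\|_r\le\Gamma . \tag{10}
$$

This bound concerns only the original series, so it is available for every subsequent choice of $\theta$.

**Step 1: a martingale in sorted order.** Define the masked innovations

$$
W_i=\frac{1-B_i}{1-\pi_i},\qquad x_i=W_i\epsilon_i,\qquad x_i'=W_i(\epsilon_i^2-1).
$$

Given the series and the seed, the $W_i$ are independent, lie in $[0,2]$, and have mean one and variance at most $2\theta$.

For $j\ne i$, the pair $(x_j,x_j')$ is $\mathcal G_i$-measurable. Indeed, either $z_j$ ends a segment and the pair is zero, or its successor lies in the same segment. Consequently

$$
\mathcal F_{i-1}:=\sigma\big(\mathcal U,(x_j,x_j')_{j<i}\big)\subset\mathcal G_i .
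$$

Put

$$
(d_i,d_i')=\mathbb E[(x_i,x_i')\mid\mathcal F_{i-1}],\qquad
(\eta_i,\eta_i')=(x_i-d_i,\ x_i'-d_i'),
$$

and let $V_i$ be the conditional covariance matrix of $(\eta_i,\eta_i')$ given $\mathcal F_{i-1}$.

The field $\mathcal G_i$ is determined by the series, the seed and the $B_j$ with $j\ne i$. In conditional expectations given $\mathcal G_i$, we may therefore replace $W_i$ by $1$, and $W_i^2$ by $(1-\pi_i)^{-1}\in[1,1+2\theta]$. Using (8) with $J=4$, (10) and Jensen's inequality, we obtain

$$
\|d_i\|_r+\|d_i'\|_r\le\Gamma_\theta n^{-1/2},\qquad
\|\eta_i\|_r+\|\eta_i'\|_r\le\Gamma, \tag{11}
$$

and, entry by entry,

$$
\|V_i-\operatorname{diag}(1,2)\|_2\le\Gamma\theta+\Gamma_\theta n^{-1/2}. \tag{12}
$$

Order-blind coefficients are $\mathcal F_0$-measurable. Thus (6) gives

$$
\|u^\top\eta\|_r\le\Gamma|u|. \tag{13}
$$

**Step 2: part (i).** The variable $u^\top\boldsymbol\epsilon$ is the conditional mean of $u^\top x$ given the series and the seed. Hence

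$$
\|u^\top\boldsymbol\epsilon\|_r\le\|u^\top\eta\|_r+\sum_i|u_i|\,\|d_i\|_r\le\Gamma_\theta|u|.
$$

From now on normalise $\|A\|_{\rm F}=1$, and abbreviate $\kappa=\kappa(A)$ and $\tau=\tau(A)$. Then $n^{-1/2}\le\kappa\le1$ and $\tau\le1$. Write $A_i$ for the $i$th row of $A$. Write $A^\circ$ for $A$ with its diagonal set to zero, so that $\|A^\circ\|_{\rm op}\le2\kappa$.

The form $Q=\boldsymbol\epsilon^\top A\boldsymbol\epsilon-\operatorname{tr}A$ is the conditional mean, given the series and the seed, of

$$
\widetilde Q=\sum_iA_{ii}x_i'+x^\top A^\circ x
=Q_0+\sum_iA_{ii}d_i'+d^\top A^\circ d+2d^\top A^\circ\eta, \tag{14}
$$

where

$$
Q_0=\sum_i\Big(A_{ii}\eta_i'+2\eta_i\sum_{j<i}A_{ij}\eta_j\Big).
$$

The summands of $Q_0$ are martingale differences. By (11), (13) and Hölder's inequality, the $i$th has norm at most $\Gamma|A_i|$. Thus $\|Q_0\|_r\le\Gamma$.

The same bounds and Minkowski's inequality give $\big\||d|\big\|_r\le\Gamma_\theta$ and $\big\||A^\circ\eta|\big\|_r\le\Gamma$ for every fixed $r$. Therefore

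$$
\Big\|\sum_iA_{ii}d_i'\Big\|_r\le\Gamma_\theta\tau,\qquad
\|d^\top A^\circ d\|_r\le\Gamma_\theta\kappa,\qquad
\|d^\top A^\circ\eta\|_r\le\Gamma_\theta. \tag{15}
$$

It follows that $\|Q\|_r\le\|\widetilde Q\|_r\le\Gamma_\theta$. Taking $\theta=1/2$ proves (i).

**Step 3: removing the mask.** We have

$$
\widetilde Q-Q=\sum_i(W_i-1)\big\{A_{ii}(\epsilon_i^2-1)+2\epsilon_i(A^\circ\boldsymbol\epsilon)_i\big\}
+2\sum_{i<j}(W_i-1)(W_j-1)A_{ij}\epsilon_i\epsilon_j .
$$

These terms are orthogonal given the series and the seed. By (10) and part (i) with $r=4$, the expression in braces has $2$-norm at most $\Gamma|A_i|$, and $\|\epsilon_i\epsilon_j\|_2\le\Gamma$. Hence

$$
\|\widetilde Q-Q\|_2\le\Gamma\sqrt\theta. \tag{16}
$$

**Step 4: the cross term.** We improve the last bound in (15) to

$$
\|d^\top A^\circ\eta\|_1\le\Gamma_\theta\sqrt\kappa. \tag{17}
$$

Let $Y_l(i)=\mathbb E[Y_{1l}\mid\mathcal F_i]$, which is a martingale in $i$. By (9),

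$$
d_i=\frac1{N_\theta}\sum_l\phi_l(\beta_i)Y_l(i-1)+\mathbb E[\varrho_i\mid\mathcal F_{i-1}].
$$

By Cauchy–Schwarz, the remainders contribute at most $\Gamma_\theta n^{-3/8}\le\Gamma_\theta\sqrt\kappa$ to (17).

Fix $l$. Divide the labels into at most $2/\kappa$ consecutive blocks, each of length at most $L=\lceil\kappa n\rceil\le2\kappa n$. On a block $I$ beginning at $i_I+1$, replace $Y_l(i-1)$ by $Y_l(i_I)$. Orthogonality of martingale increments gives

$$
\sum_I\sum_{i\in I}\|Y_l(i-1)-Y_l(i_I)\|_2^2\le L\|Y_{1l}\|_2^2 .
$$

The replacement therefore changes $\sum_i\phi_l(\beta_i)Y_l(i-1)(A^\circ\eta)_i$ by at most $\Gamma\sqrt L\,\|Y_{1l}\|_2$ in $1$-norm.

After the replacement, block $I$ contributes $Y_l(i_I)\,(A^\circ u_I)^\top\eta$, where $u_I$ has entries $\phi_l(\beta_i)\mathbf 1_I(i)$. This vector is order-blind and $|A^\circ u_I|\le2\kappa\sqrt L$. By (13), the contribution has $1$-norm at most $\Gamma\kappa\sqrt L\,\|Y_{1l}\|_2$. Summing over blocks again gives $\Gamma\sqrt L\,\|Y_{1l}\|_2$.

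Now sum over $l$ and divide by $N_\theta$. By Lemma 3, the result is at most $\Gamma_\theta\sqrt{L/n}$, which proves (17).

**Step 5: Gaussian replacement.** Fix a bounded function $\Psi$ with three bounded derivatives; constants may now depend on $\Psi$. Let $g_1,g_2,\dots$ be independent standard normals, independent of everything else. In $Q_0$, replace $(\eta_i,\eta_i')$ by $(g_i,g_i^2-1)$ one pair at a time, starting from $i=N$.

At stage $i$, the pair being replaced enters only through

$$
A_{ii}\eta_i'+2U_i\eta_i,\qquad U_i=\sum_{j<i}A_{ij}\eta_j+\sum_{j>i}A_{ij}g_j .
$$

Both $U_i$ and the rest of the form are measurable with respect to $\mathcal F_{i-1}\vee\sigma(g_j:j>i)$. Given this field, the old and new pairs are centred, with covariance matrices $V_i$ and $\operatorname{diag}(1,2)$. Also $\|U_i\|_6\le\Gamma|A_i|$ by (13).

A second-order Taylor expansion, with (11), (12) and Hölder's inequality, bounds the change in $\mathbb E[\Psi(\cdot)\mid\mathcal U]$ by

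$$
(\Gamma\theta+\Gamma_\theta n^{-1/2})|A_i|^2+\Gamma|A_i|^3 .
$$

Since $\sum_i|A_i|^2=1$ and $|A_i|\le\kappa$, the total change is at most $\Gamma\theta+\Gamma_\theta\kappa$.

The final form is $g^\top Ag-\operatorname{tr}A$. Given $\mathcal U$, it has the law of $\sum_j\mu_j(g_j^2-1)$, where the $\mu_j$ are the eigenvalues of $A$. Replacing each $g_j^2-1$ by an independent $N(0,2)$ variable costs at most $C\sum_j|\mu_j|^3\le C\kappa$, by the same expansion. Together with (14)–(17), this gives

$$
\big|\mathbb E[\Psi(Q)\mid\mathcal U]-\mathbb E\Psi(\sqrt2\,g_1)\big|\le\Gamma\sqrt\theta+\Gamma_\theta(\sqrt\kappa+\tau).
$$

The sequence $\Gamma$ is tight and does not depend on $\theta$. Letting first $n\to\infty$ and then $\theta\to0$ proves (ii). ∎

### Proof of Theorem 2

For $A=P'-P$ we have

$$
\operatorname{tr}A=q,\qquad \|A\|_{\rm op}\le1,\qquad
\|A\|_{\rm F}^2=p_u+p_r-2\operatorname{tr}(PP')=q+2\Delta .
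$$

Hence $\kappa(A)\le q^{-1/2}$. The sum $\sum_i|A_{ii}|$ is at most the nuclear norm of $A$, so $\tau(A)\le\sqrt{\operatorname{rank}(A)/n}$. By (3), Theorem 1(ii) applies to $Q=\boldsymbol\epsilon^\top A\boldsymbol\epsilon-q$.

Since $|A\mathbf f|\le|(I-P)\mathbf f|+|(I-P')\mathbf f|=O_P(q^{1/4})$, Theorem 1(i) gives

$$
\sigma^{-2}\mathbf y^\top A\mathbf y=q+Q+\lambda+O_P(q^{1/4}).
$$

Here $\lambda=|(I-P)\mathbf f|^2-|(I-P')\mathbf f|^2=O_P(\sqrt q)$. Theorem 1(i) also gives

$$
\sigma^{-2}\mathbf y^\top(I-P')\mathbf y=(N-p_u)+O_P\big(\sqrt{N-p_u}\big)+O_P(\sqrt q).
$$

Because $q\le\operatorname{rank}A=o_P(N-p_u)$, this equals $(N-p_u)(1+\delta)$ with $\delta=o_P(q^{-1/2})$. Thus

$$
q(F-1)=\frac{Q+\lambda+o_P(\sqrt q)}{1+\delta},
$$

which proves (4).

When $q\to\infty$ and $q/(N-p_u)\to0$, the normal approximation to the chi-squared distribution shows that the critical value is $1+(z_\alpha+o(1))\sqrt{2/q}$. Formula (5) follows from (4) and Slutsky's theorem. ∎

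### Proof of Theorem 3

Throughout, $\Sigma=I$, the target series $b$ is independent standard normal noise, and the driver $a$ is independent of it. Rows are written in time order.

**(a)** Let $f=0$. Choose disjoint intervals $I_1,\dots,I_{n^3}$, each of standard normal probability $q_n/n^4$. For a window $z=(z^1,\dots,z^m)$, define

$$
k_j(z)=\mathbf 1\{z_a^{m}\in I_j\}+\mathbf 1\{z_a^{m-s}\in I_j\}\,\mathbf 1\{|z_b^{m-s+1}|\le1\}.
$$

The kernel $\sum_jk_j(z)k_j(z')$ is non-random and positive semidefinite. Let $P'$ project onto the range of its Gram matrix, which is the span of the feature columns.

Let $a_t=\xi_{a,(t-1)s+m}$ for $0\le t\le n$. For $t\ge1$ this is the last driver entry of $Z_t$. In $Z_{t+1}$, the driver entry at position $m-s$ is $a_t$, and the target entry at position $m-s+1$ is $y_t$.

The probability that some interval contains two of the $a_t$ is $O(q_n^2/n^3)$. The probability that $a_0$ or $a_n$ lies in an interval is at most $2q_n/n$. Outside these events, the nonzero feature columns are

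$$
\mathbf e_t+\mathbf 1\{|y_t|\le1\}\,\mathbf e_{t+1},\qquad
t\in\mathcal T:=\Big\{1\le t<n:\ a_t\in\bigcup_jI_j\Big\},
$$

where the $\mathbf e_t$ are the coordinate vectors. These columns are linearly independent, so $q=|\mathcal T|=q_n(1+o_P(1))$.

The set $\mathcal T$ is independent of $\mathbf y$, and its expected number of consecutive pairs is at most $q_n^2/n=o(q_n)$. All but $o_P(q_n)$ of its elements are therefore isolated. The columns for isolated $t$ have disjoint supports. The squared projection of $\mathbf y$ on such a column is $y_t^2$ if $|y_t|>1$, and $(y_t+y_{t+1})^2/2$ otherwise. Given $\mathcal T$, these variables are independent and identically distributed, with mean

$$
1+\tfrac12\,\mathbb E\big[(1-y_1^2)\mathbf 1\{|y_1|\le1\}\big]=1+(2\pi e)^{-1/2}.
$$

Their sum is a lower bound for $|P'\mathbf y|^2$. The denominator of $F$ is at most $|\mathbf y|^2/(n-q)$, which tends to one in probability. Hence $F\ge1+(2\pi e)^{-1/2}-o_P(1)$, while the critical value tends to one.

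**(b)** Let $\xi_{a,t+1}=u_t+\zeta_{a,t+1}$, where $u_t=\operatorname{sign}\xi_{a,t}$. The signs form a symmetric two-state Markov chain, so almost surely

$$
\frac1n\sum_tu_t\to0,\qquad \frac1n\sum_tu_tu_{t+1}\to\rho:=2\Phi(1)-1\in(0,1).
$$

Recall that $y_t=\xi_{b,t+1}$, and put

$$
H=n^{-1/2}\sum_tu_t\xi_{b,t},\qquad T_1=n^{-1/2}\sum_tu_ty_t,\qquad T_2=n^{-1/2}\sum_ty_t .
$$

The statistic $H$ is order-blind. Conditioning on the driver shows that the three statistics converge jointly to standard normals, which we denote by the same letters. In the limit, $H$ and $T_1$ have correlation $\rho$, and $T_2$ is independent of both.

Let $P'$ project onto the vector $(u_t)$ if $|H|>1$, and onto the constants otherwise. Then $F$ is $T_1^2+o_P(1)$ or $T_2^2+o_P(1)$, respectively. The rejection probability tends to

$$
\Pr(|T_1|>z_{\alpha/2},\ |H|>1)+\alpha\Pr(|H|\le1).
$$

This exceeds $\alpha$, because $\Pr(|T_1|>z_{\alpha/2}\mid H)$ is strictly increasing in $|H|$.

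**(c)** In the same system, put

$$
H'=(2n)^{-1/2}\sum_tu_t(\xi_{b,t}^2-1),\qquad T'=(2n)^{-1/2}\sum_tu_t(y_t^2-1).
$$

Again $H'$ is order-blind. By the central limit theorem given the driver, $(H',T')$ converges to a standard normal pair with correlation $\rho$.

Let $P'$ be the coordinate projection onto the rows with $u_t=\operatorname{sign}H'$. Then $q/n\to1/2$, and expanding the ratio (2) gives

$$
F=1+\sqrt{8/n}\,\big\{T'\operatorname{sign}H'+o_P(1)\big\}.
$$

The critical value is $1+\sqrt{8/n}\,\{z_\alpha+o_P(1)\}$. The rejection probability therefore tends to $2\Pr(T'>z_\alpha,\ H'>0)$, evaluated for the limiting pair. This exceeds $\alpha$ because $\rho>0$. ∎
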